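# Monotone and Cash-Invariant Hulls via Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a proper function $f$ on a Hausdorff locally convex space, Filipović and Kupper determined the greatest closed convex monotone cash-invariant minorant of $f$, together with its conjugate. This note gives a short proof of their full theorem. Monotonicity and cash-invariance together say that a function is decreased by a semigroup of shifts, and both the hull and its closure are read off from this fact. Duality is needed only to write the closure as a biconjugate. We also shorten the proof of their alternative representation of the hull, under their assumption that a normalized element of the polar cone exists.

**Key words:** convex risk measures, monotone and cash-invariant hulls, closed convex minorants, shift semigroup.

## 1 Introduction

Two requirements are commonly placed on a function $\rho$ that assigns a capital charge to a financial position. It should be

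- *monotone*: a better position never costs more, and
- *cash-invariant*: adding $c$ units of cash lowers the charge by $c$.

Many functions $f$ of practical interest violate one of them. Filipović and Kupper [4] repair this by an explicit infimum, the hull of $f$. Their main result [4, Theorem 4.6] concerns proper $f$ on a Hausdorff locally convex space. It computes the conjugate of the hull, and shows that the closure of the hull is the greatest closed convex minorant of $f$ meeting both requirements.

Their proof passes through the dual space. The two requirements are translated into conditions on the domain of the conjugate (Lemma 3.2), and support functions are computed with the Bipolar Theorem (Lemma 3.3). An extremal problem for conjugates is then solved by biconjugation (Lemma E.1). The result is obtained first for monotonicity alone (Theorem 4.2), and then for both requirements.

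The proof given here omits these four steps. It rests on one observation: *the minorants of the hull are the functions all of whose shifts lie below $f$.* This family is stable under shifts, and so is its closed convex part. The greatest element of either family therefore dominates its own shifts, which is exactly monotonicity and cash-invariance. The conjugate is a separate two-line calculation.

The theorems are those of [4], and the individual tools are familiar. The cash-invariant envelope goes back to Dolecki and Greco [2], as explained in [7], and merging the two requirements into one inequality is customary in their theory of niveloids. Monotone hulls of utility functions appear in [8], and Hamel [6] treats translation properties algebraically. Maximality of the hulls *before* closure is well known; see [1, 5, 7]. Our closure step is the functional form of the fact that an inclusion $A+K\subset A$ passes to the closed convex hull of $A$. The conjugate is computed by the usual splitting of a supremum, as in [1, Lemma 3]. What this note adds is the reduction of both maximality statements to the single observation above. We know of no earlier proof of the full theorem along these lines.

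Section 2 fixes the setting and Section 3 introduces the shifts. Section 4 states the theorems, and Section 5 gives two examples on their scope. The textbook facts we use are listed in Section A, and the theorems are proved in Sections B and C.

## 2 Ingredients

We work with the same data as [4].

- A real Hausdorff locally convex space $E$, with dual $E^*$.

- A closed convex cone $\mathcal P\subset E$ containing $0$. We write $X\ge_{\mathcal P}Y$ for $X-Y\in\mathcal P$, and put
$$\mathcal P^\circ=\{\mu\in E^*\mid \langle\mu,Z\rangle\le0\ \ \forall Z\in\mathcal P\}.$$

- A numeraire $\Pi\in E\setminus\{0\}$. We put
$$\mathcal D=\{\mu\in E^*\mid\langle\mu,\Pi\rangle=-1\}.$$

*Example:* $E=L^p$ with $1\le p\le\infty$, $\mathcal P=L^p_+$ and $\Pi=1$.

Functions take values in $[-\infty,+\infty]$. The closure $\operatorname{cl}(g)$ is the greatest closed convex minorant of $g$. Section A gives the details and the remaining notation.

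## 3 Monetary Functions and Shifts

**Definition 3.1.** A function $g$ on $E$ is *$\mathcal P$-monotone* if $X\ge_{\mathcal P}Y$ implies $g(X)\le g(Y)$. It is *$\Pi$-invariant* if $g(X+\lambda\Pi)=g(X)-\lambda$ for all $X\in E$ and $\lambda\in\mathbb R$. We call it *monetary* if it is both.

A *shift* is an operator $S=S_{Z,\lambda}$ of the form
$$Sg(X)=g(X+Z+\lambda\Pi)+\lambda,\qquad Z\in\mathcal P,\ \lambda\in\mathbb R.$$

**Lemma 3.2.**

1. *The identity is a shift, and so is the composition of two shifts.*
2. *Shifts map closed convex functions to closed convex functions.*
3. *A function $g$ is monetary if and only if $Sg\le g$ for every shift $S$.*

*Proof.* Part 1 holds because $S_{0,0}$ is the identity and $S_{Z,\lambda}S_{Z',\lambda'}=S_{Z+Z',\lambda+\lambda'}$. Part 2 holds because a shift translates the epigraph.

If $g$ is monetary, then $S_{Z,\lambda}g(X)=g(X+Z)\le g(X)$. Conversely, the shifts $S_{Z,0}$ give $\mathcal P$-monotonicity, and $S_{0,-\lambda}$ and $S_{0,\lambda}$ give $g(X)\le g(X+\lambda\Pi)+\lambda\le g(X)$. $\square$

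## 4 Hulls and Their Closures

Let $f:E\to(-\infty,+\infty]$ be proper. It need not be convex or lower semicontinuous.

**Definition 4.1.** The *$\mathcal P$-monotone $\Pi$-invariant hull* of $f$ is
$$f_{\mathcal P,\Pi}(X)=\inf\{f(Y)-\lambda\mid X=Y+Z+\lambda\Pi,\ Y\in E,\ Z\in\mathcal P,\ \lambda\in\mathbb R\}.\tag{1}$$
The *$\mathcal P$-monotone hull* $f_{\mathcal P}$ is the same infimum with $\lambda=0$.

By (5) below, (1) is the infimal convolution $f\,\square\,\delta^*(\cdot\mid\mathcal D)\,\square\,\delta(\cdot\mid\mathcal P)$ of [4, Definition 4.5] written out. The hull may take the value $-\infty$.

The main theorem follows. Section B contains its proof.

**Theorem 4.2** ([4, Theorems 4.6 and 4.2]).

(i) *$f_{\mathcal P,\Pi}$ is the greatest monetary minorant of $f$. In particular, $f_{\mathcal P,\Pi}=f$ if and only if $f$ is monetary.*

(ii) *$\operatorname{cl}(f_{\mathcal P,\Pi})$ is the greatest closed convex monetary minorant of $f$.*

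(iii) *We have*
$$f_{\mathcal P,\Pi}^*=f^*+\delta(\cdot\mid\mathcal P^\circ\cap\mathcal D)\qquad\text{and}\qquad \operatorname{cl}(f_{\mathcal P,\Pi})=f_{\mathcal P,\Pi}^{**}.$$
*In particular, $f_{\mathcal P,\Pi}^*=f^*$ on $\mathcal P^\circ\cap\mathcal D$.*

*The same statements hold for $f_{\mathcal P}$, with "$\mathcal P$-monotone" in place of "monetary" and $\mathcal P^\circ$ in place of $\mathcal P^\circ\cap\mathcal D$.*

**Remark 4.3.** The proof of (i) and (ii) uses only Lemma 3.2. These parts therefore hold in every real topological vector space, for every set $\mathcal P$ with $0\in\mathcal P$ and $\mathcal P+\mathcal P\subset\mathcal P$.

The alternative representation of the hull in [4] also has a brief proof, given in Section C. It avoids the minimax identity and the separation argument in the plane used there. It is not needed for Theorem 4.2.

**Theorem 4.4** ([4, Theorem 4.9]). *Assume that $\mathcal Q:=\mathcal P^\circ\cap\mathcal D$ is nonempty. Then for all $X\in E$,*
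$$\delta^*(X\mid\mathcal Q)=\inf\{m\in\mathbb R\mid X+m\Pi\in\mathcal P\},\tag{2}$$
*and the infimum is attained when finite. Consequently,*
$$\delta^*(\cdot\mid\mathcal D)\,\square\,\delta^*(\cdot\mid\mathcal P^\circ)=\delta^*(\cdot\mid\mathcal Q)\qquad\text{and}\qquad f_{\mathcal P,\Pi}=f\,\square\,\delta^*(\cdot\mid\mathcal Q).\tag{3}$$

## 5 Examples

### 5.1 A Space with Trivial Dual

Remark 4.3 covers spaces where a dual proof is unavailable. Let $E=L^0$ over an atomless probability space, with convergence in probability, and let $\mathcal P=L^0_+$ and $\Pi=1$. It is classical that $E^*=\{0\}$.

For $f=\delta(\cdot\mid\{0\})$, the hull is $h(X)=-\operatorname{ess\,inf}X$. This function is proper and convex, and its sublevel sets $\{X\mid X\ge-c\}$ are closed. Hence $h$ is the greatest closed convex monetary minorant of $f$. Yet $h^*(0)=+\infty$, so $h^{**}\equiv-\infty$.

### 5.2 The Meaning of Closure

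In [4, Section A], the closure is identified with the $\Gamma$-regularization and with the biconjugate. This is the notion we use. For functions that avoid $-\infty$, it is also described there as the greatest convex lower semicontinuous minorant. The descriptions agree unless that minorant takes the value $-\infty$. In that case the first must be used, as the following example shows.

Let $E=\mathbb R^2$, $\mathcal P=\{0\}$ and $\Pi=(1,0)$. Put $f(x,y)=-x-y^2$ for $y\ge0$, and $f(x,y)=+\infty$ otherwise. Then $f_{\mathcal P,\Pi}=f$. This function has no affine minorant, so $f^{**}\equiv-\infty$. However, the function equal to $-\infty$ on $\{y\ge0\}$ and to $+\infty$ elsewhere is a larger convex lower semicontinuous minorant.

## A Background from Convex Analysis

We write $\operatorname{dom}(g)=\{g<+\infty\}$, and call $g$ *proper* if $g>-\infty$ and $\operatorname{dom}(g)\ne\emptyset$. The conjugate and biconjugate are
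$$g^*(\mu)=\sup_{X\in E}\big(\langle\mu,X\rangle-g(X)\big),\qquad g^{**}(X)=\sup_{\mu\in E^*}\big(\langle\mu,X\rangle-g^*(\mu)\big).$$
The indicator $\delta(\cdot\mid\mathcal C)$ equals $0$ on $\mathcal C$ and $+\infty$ elsewhere. For $\mathcal C\subset E^*$, we put $\delta^*(X\mid\mathcal C)=\sup_{\mu\in\mathcal C}\langle\mu,X\rangle$. The infimal convolution of proper functions is $g_1\square g_2(X)=\inf_Y\big(g_1(Y)+g_2(X-Y)\big)$.

A function is *closed convex* if it is identically $-\infty$, or if it is convex and lower semicontinuous with values in $(-\infty,+\infty]$. This class is stable under pointwise suprema. Every $g$ therefore has a greatest closed convex minorant $\operatorname{cl}(g)$, its $\Gamma$-regularization.

We use three textbook facts about Hausdorff locally convex spaces. None of them enters the proof of Theorem 4.2 (i) or (ii).

- *Fenchel–Moreau* [3, Chapter I, Propositions 3.1 and 4.1]. For every $g:E\to[-\infty,+\infty]$,
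$$\operatorname{cl}(g)=g^{**}.\tag{4}$$

- *Hahn–Banach.* A linear functional on a finite-dimensional subspace extends to an element of $E^*$. Thus $\mathcal D\neq\emptyset$, and if $X\notin\mathbb R\Pi$, then $\langle\mu,X\rangle$ takes every real value as $\mu$ runs through $\mathcal D$. Hence
$$\delta^*(\lambda\Pi\mid\mathcal D)=-\lambda,\qquad \delta^*(X\mid\mathcal D)=+\infty\quad\text{for }X\notin\mathbb R\Pi.\tag{5}$$

- *Bipolar Theorem*, used only in Section C. We have $Y\in\mathcal P$ if and only if $\langle\mu,Y\rangle\le0$ for all $\mu\in\mathcal P^\circ$. Equivalently, $\delta^*(\cdot\mid\mathcal P^\circ)=\delta(\cdot\mid\mathcal P)$.

## B Proof of Theorem 4.2

Write $h=f_{\mathcal P,\Pi}$. By (1), the inequality $g\le h$ means that $g(Y+Z+\lambda\Pi)\le f(Y)-\lambda$ for all $Y\in E$, $Z\in\mathcal P$ and $\lambda\in\mathbb R$. That is,
$$g\le h\quad\Longleftrightarrow\quad Sg\le f\ \text{ for every shift }S.\tag{6}$$

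**(i) and (ii).** Taking $g=h$ and the identity shift in (6) gives $\operatorname{cl}(h)\le h\le f$.

Let $T$ be a shift. Since every $ST$ is again a shift, (6) shows that $g\le h$ implies $Tg\le h$. Thus $Th\le h$. Likewise $T\operatorname{cl}(h)$ is a closed convex minorant of $h$, so $T\operatorname{cl}(h)\le\operatorname{cl}(h)$. By Lemma 3.2, both $h$ and $\operatorname{cl}(h)$ are monetary.

If $g\le f$ is monetary, then $Sg\le g\le f$ for every shift $S$, so $g\le h$ by (6). If $g$ is also closed convex, then $g\le\operatorname{cl}(h)$.

**(iii).** Inserting (1) into the definition of the conjugate gives
$$\begin{aligned}
h^*(\mu)&=\sup_{Y\in\operatorname{dom}(f),\ Z\in\mathcal P,\ \lambda\in\mathbb R}\big(\langle\mu,Y+Z+\lambda\Pi\rangle-f(Y)+\lambda\big)\\
&=f^*(\mu)+\sup_{Z\in\mathcal P}\langle\mu,Z\rangle+\sup_{\lambda\in\mathbb R}\lambda\big(\langle\mu,\Pi\rangle+1\big).
\end{aligned}$$
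None of the three terms is $-\infty$. The second equals $\delta(\mu\mid\mathcal P^\circ)$ because $\mathcal P$ is a cone, and the third equals $\delta(\mu\mid\mathcal D)$. The identity $\operatorname{cl}(h)=h^{**}$ is (4).

For $f_{\mathcal P}$, fix $\lambda=0$ throughout. The shifts $S_{Z,0}$ satisfy Lemma 3.2 with "$\mathcal P$-monotone" in place of "monetary", and the third term above disappears. $\square$

## C Proof of Theorem 4.4

Let $s=\delta^*(X\mid\mathcal Q)$. Since $\mathcal Q\ne\emptyset$, we have $s>-\infty$. If $X+m\Pi\in\mathcal P$, then $\langle\nu,X\rangle\le m$ for all $\nu\in\mathcal Q$, so $s\le m$. For (2) and attainment, it remains to show that $Y:=X+s\Pi$ lies in $\mathcal P$ when $s$ is finite.

By construction, $\sup_{\nu\in\mathcal Q}\langle\nu,Y\rangle=0$. Fix $\mu\in\mathcal P^\circ$ and $t>\max\{0,\langle\mu,\Pi\rangle\}$. For every $\nu\in\mathcal Q$,
$$\frac{\mu+t\nu}{t-\langle\mu,\Pi\rangle}\in\mathcal Q,\qquad\text{and hence}\qquad\langle\mu,Y\rangle+t\langle\nu,Y\rangle\le0.$$
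Taking the supremum over $\nu$ gives $\langle\mu,Y\rangle\le0$. The Bipolar Theorem now yields $Y\in\mathcal P$.

By (5) and the Bipolar Theorem, the right side of (2) equals $\delta^*(\cdot\mid\mathcal D)\,\square\,\delta^*(\cdot\mid\mathcal P^\circ)(X)$. This is the first identity in (3). For the second, minimize in (1) over $Z$ and $\lambda$ first, and apply (2) with $m=-\lambda$. $\square$
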